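# Convergence of neural networks with i.i.d. weights to arbitrary exchangeable processes

Claude

*Autonomous unpublished manuscript*

**Abstract.** We determine which processes, continuous in probability, are limits in distribution of fully-connected networks whose parameters are i.i.d. within each layer. They are exactly the processes that are exchangeable in the coordinates of the input. Two hidden ReLU layers, with any prescribed widths tending to infinity, produce all of them, and one hidden layer does not. We also determine the closure of the random kernels of the Gaussian mixtures obtained when only the last hidden layer is wide. For locally uniform convergence, two hidden layers again produce every limit that any depth can produce, but exchangeability is no longer sufficient.

## 1. Introduction

A neural network with random parameters is a random function. Much of what is known about initializations and Bayesian priors comes from letting its widths grow. In the standard model the parameters are independent, with one law for the weights and one for the biases of each layer. We call these *i.i.d. networks*.

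Several kinds of limit are known. Centered weights of finite variance give Gaussian processes [Nea96, M+18, L+18], and heavy tails give stable processes [DL05]. Asao, Sakamoto and Takagi [AST22] allowed general, possibly non-centered, laws in the inner layers. They deduced from de Finetti's theorem that widening only the last hidden layer gives a Gaussian mixture.

For sums of i.i.d. random variables, the corresponding list was completed by Khintchine: the limits of triangular arrays are exactly the infinitely divisible laws. We answer the same question for networks. The precise version of the following statement is Theorem 3.10.

**Theorem 1.1.** *A real process on $\mathbb R^d$ that is continuous in probability is a limit of i.i.d. networks, in finite-dimensional distributions, if and only if it is exchangeable. Every such process is a limit of ReLU networks with two hidden layers of any prescribed widths tending to infinity.*

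Here *exchangeable* is meant in de Finetti's sense: the process extends to infinitely many input coordinates, with a law invariant under their permutations (Definition 3.2). We make four comments.

1. For $d=1$ every process is exchangeable, so there is no restriction at all. For any $d$, independence and infinite width impose no form of Gaussianity or infinite divisibility on these limits. The depth is optimal (Proposition 3.12).
2. We obtain a converse to the theorem of [AST22]. For ReLU, the random kernels of its Gaussian mixtures approximate exactly the exchangeable completely positive kernels (Theorem 4.2).
3. Locally uniform convergence is different. Let $U_1,\dots,U_d$ be i.i.d. and $d\ge2$. The exchangeable process $\sum_iU_ix_i^2$ is a locally uniform limit of i.i.d. networks if and only if $U_1$ is infinitely divisible (Theorem 4.3).
4. As in Khintchine's theorem, the laws depend on the widths and on the target. Ours live on widely separated scales, and we claim no useful rate. The output in Theorem 1.1 is scalar.

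Section 2 discusses earlier work, and Section 3 proves Theorem 1.1. Section 4 treats Gaussian mixtures and uniform convergence. The supplemental material covers other activation functions, including GELU and $\tanh$.

## 2. Related works

The Gaussian limit of Neal [Nea96] was extended to deep networks in [M+18, L+18], and to locally uniform convergence with general weights in [Han23]. Recent rates for general weights are in [Cel26, GKR26]. Non-Gaussian limits come from heavy tails [DL05, JLLY23], narrow inner layers [APH20, AST22], or Poisson ensembles of neurons [P+24].

Closest to our question are Tsuchida, Roosta and Gallagher [TRG19], who ask when wide networks have non-Gaussian limits, and Lee et al. [L+23], who use triangular arrays and Lévy measures. Both obtain mixtures of Gaussian processes by making the weights dependent. All these works start from a family of weight laws and compute its limit. To our knowledge, the set of all limits had not been identified.

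The inverse problem of realizing a given prior has also been studied. Tran et al. [TRMF22] fit weight priors numerically. Matsubara, Oates and Briol [MOB21] approximate Gaussian processes using dependent weights. Simon, Anand and DeWeese [SAD22] realize dot-product kernels by designing the activation. The universality results of [FSG20] and [FHM26] allow, respectively, a different law for each weight and a specially designed architecture. Here the activation and the widths are prescribed, and a whole layer shares one law.

Three of our tools are borrowed. Storing many laws at separated scales of a single law is the idea behind Doeblin's universal laws [Fel71, XVII.9]. Recovering an unordered input from its power sums is used in [Z+17]. Lemma 4.1 combines iterated tent maps, as in [Tel16], with the density of irrational windings, as in [Yar21].

## 3. Main result

Subsection 3.1 shows that exchangeability is necessary. In subsection 3.2 we show that one i.i.d. layer can compute any symmetric function. It follows that two layers can compute any function of a random projection $Wx$. In subsection 3.3 we recover from $Wx$ a copy of $x$ whose coordinates carry random labels. Subsection 3.4 combines these steps.

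Throughout, $d$ is fixed, $Q=[-R,R]^d$ is an arbitrary cube, and $z_+=\max(z,0)$. We write $x^\uparrow$ for the increasing rearrangement of $x$.

We use Khintchine's theorem in the following form [Fel71, Ch. XVII]. Let $X_{n,1},\dots,X_{n,k_n}$ be independent. Suppose that they tend to $0$ in probability uniformly in the second index, or that they are identically distributed and $k_n\to\infty$. Then, for any constants $c_n$, every limit in law of $c_n+\sum_iX_{n,i}$ is infinitely divisible.

### 3.1. Exchangeable processes

**Definition 3.1.** A network with hidden widths $d_1,\dots,d_L$ is given by $h^{(0)}(x)=x$ and
$$h^{(\ell+1)}(x)=\sigma\big(W^{(\ell)}h^{(\ell)}(x)+b^{(\ell)}\big)\quad(0\le\ell<L),\qquad \mathbf{NN}(x)=W^{(L)}h^{(L)}(x)+b^{(L)}\in\mathbb R .$$
It is an *i.i.d. network* if all parameters are independent, the entries of each $W^{(\ell)}$ have a common law, and the entries of each $b^{(\ell)}$ have a common law. Scaling factors are absorbed in these laws. Unless otherwise stated, $\sigma(z)=z_+$.

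**Definition 3.2.** Let $\mathbb S\supset\mathbb R^d$ be the set of real sequences with at most $d$ nonzero entries. A process $f$ on $\mathbb R^d$ is *exchangeable* if it is equal in law to the restriction of a process $\tilde f$ on $\mathbb S$ whose finite-dimensional distributions are invariant under permutations of the coordinates.

**Example 3.3.** A process whose paths are symmetric functions is exchangeable: define $\tilde f(v)$ by deleting zeros from $v$ until $d$ entries remain. This covers all processes when $d=1$. It also shows that the restriction of an exchangeable process to $\{x_1\le\dots\le x_d\}$ is arbitrary.

Other examples are $\sum_i\xi_i(x_i)$ for i.i.d. processes $\xi_i$ with $\xi_i(0)=0$, and squared-exponential Gaussian processes with i.i.d. random length scales. So is any model that sees $x$ only through an independent matrix with i.i.d. columns. This includes the networks with dependent weights of [L+23], and their limits.

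For $d\ge2$ and $J$ uniform on $\{1,\dots,d\}$, the process $f(x)=x_J$ is not exchangeable. Indeed, $f(e_1)$ and $f(e_2)$ are negatively correlated, which is impossible in an infinite exchangeable sequence.

**Lemma 3.4.**

1. *Every limit in finite-dimensional distributions of i.i.d. networks, with arbitrary depths, widths and measurable activations, is exchangeable.*
2. *If $f$ is exchangeable and continuous in probability, then $\tilde f$ is uniformly continuous in probability on each compact set $\mathbb S_N=\{v\in\mathbb S\cap\mathbb R^N:\|v\|_1\le dR\}$.*

*Proof.* (1) Append infinitely many i.i.d. columns to $W^{(0)}$. This extends each network to a permutation-invariant process on $\mathbb S$. Its value at any $v\in\mathbb S$ has the law of its value at a point of $\mathbb R^d$, so all finite-dimensional distributions are tight. They converge along a free ultrafilter, and Kolmogorov's extension theorem gives $\tilde f$.

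(2) If $v_n\to v$ in $\mathbb S_N$, the support of $v_n$ eventually contains that of $v$. A permutation then moves both vectors into a fixed bounded subset of $\mathbb R^d$, where $f$ is uniformly continuous in probability. Thus $\tilde f$ is continuous in probability on $\mathbb S_N$, and compactness gives uniformity. ∎

### 3.2. Functions computed by i.i.d. layers

For a finitely supported probability measure $\nu$ on $[0,\infty)$ and $p\in[0,1]$, put
$$P_{\nu,p}(h)=\prod_{i=1}^m\Big(1-p+p\int e^{-\xi h_i}\,d\nu(\xi)\Big),\qquad h\in[0,1]^m .$$

**Lemma 3.5.** *Let $\Psi$ be a continuous symmetric function on $[0,1]^m$, and let $\eta>0$. There are $c_k\in\mathbb R$, $\nu_k$ and $p_k>0$, for $1\le k\le r$, such that $\sum_kp_k\le1$ and*
$$\Big\|\Psi-\sum_kc_kP_{\nu_k,p_k}\Big\|_\infty\le\eta,\qquad m\sum_k|c_k|\sum_{l>k}p_l\le\eta. \tag{1}$$

*Proof.* We have $P_{\nu,1}P_{\nu',1}=P_{\nu*\nu',1}$ and $P_{\delta_0,1}=1$, so the functions $P_{\nu,1}$ span a unital algebra. For the Bernoulli law $\nu$ with parameter $q$,
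$$P_{\nu,1}(h)=\prod_i\big(1-q(1-e^{-h_i})\big).$$
As a polynomial in $q$, this determines $h$ up to permutation. By the Stone–Weierstrass theorem on the space of orbits, $\Psi$ is within $\eta$ of some $\sum_{a=1}^A\gamma_aP_{\mu_a,1}$.

Put $r=A(m+1)$, $\gamma=\max_a|\gamma_a|$ and $p_1=1/2$. Choose successively $p_{k+1}\le p_k/2$ so small that
$$2m\gamma\,(2/p_k)^m\,p_{k+1}\le\eta/r .$$
Split $\{1,\dots,r\}$ into blocks $B_1,\dots,B_A$ of size $m+1$. Since $P_{\mu,p}$ is a polynomial in $p$ of degree at most $m$, Lagrange interpolation gives
$$P_{\mu_a,1}=\sum_{k\in B_a}\lambda_kP_{\mu_a,p_k},\qquad \lambda_k=\prod_{l\in B_a\setminus\{k\}}\frac{1-p_l}{p_k-p_l}.$$
Here $|p_k-p_l|\ge p_k/2$, so $|\lambda_k|\le(2/p_k)^m$. For $k\in B_a$ take $\nu_k=\mu_a$ and $c_k=\gamma_a\lambda_k$. The second inequality in (1) follows from $\sum_{l>k}p_l\le2p_{k+1}$. ∎

The usual universal approximation theorem matches the output weight of each neuron to its input weights, and independence forbids this. In the next proof, a neuron with a mismatched output weight is either too rare to occur or too small to matter.

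**Proposition 3.6.** *Let $\Psi$ be a continuous symmetric function on $[0,1]^m$, and let $\varepsilon>0$. For every sufficiently large $n$ there is an i.i.d. network $\mathbf{NN}(h)=\sum_{j=1}^na_j(w_j\cdot h+b_j)_+$ with*
$$\mathbb P\big(\|\mathbf{NN}-\Psi\|_\infty>\varepsilon\big)\le\varepsilon .$$

*Proof.* Apply Lemma 3.5 with $\eta=\varepsilon^2/8$. Let $\Lambda\ge1$, $\theta\le1/2$ and $M\ge1/\theta$ be parameters, and let $n\ge\Lambda\sum_{l\le r}\theta^{-l}$. Each parameter of the network either has a *level* in $\{1,\dots,r\}$, as follows, or is zero.

- A weight $w_{ji}$ has level $k$ with probability $p_k$. It then equals $-M^k\xi$ with $\xi\sim\nu_k$.
- A bias $b_j$ has level $k$ with probability $\theta^k$. It then equals $M^kT_j$, where $T_j$ is an independent exponential variable of mean $1$.
- An output weight $a_j$ has level $l$ with probability $\Lambda\theta^{-l}/n$. It then equals $c_lM^{-l}/\Lambda$.

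Write $w_j=-\sum_kM^k\xi_j^k$, where $\xi_j^k$ has i.i.d. entries of law $(1-p_k)\delta_0+p_k\nu_k$. Below, $C$ depends only on the data of Lemma 3.5.

A neuron with $b_j=0$ or $a_j=0$ contributes nothing on the cube. Say that a neuron has *type* $(k,l)$ if its bias has level $k$ and its output weight has level $l$. The expected number of such neurons is $\Lambda\theta^{k-l}$. Each contributes
$$\frac{c_l}{\Lambda}M^{k-l}F_j^k(h),\qquad F^k_j(h)=\Big(T_j-\sum_{k'}M^{k'-k}\,\xi_j^{k'}\cdot h\Big)_+\in[0,T_j].$$
The type is independent of $(T_j,w_j)$.

*Types with $k>l$.* The probability that any such neuron exists is at most $r^2\Lambda\theta$.

*Types with $k<l$.* Their total contribution has expected supremum norm at most
$$\sum_{k<l}|c_l|(\theta M)^{k-l}\le C/(\theta M).$$

*Types with $k=l$.* Put $G_j^k(h)=(T_j-\xi_j^k\cdot h)_+$. Then
$$\|F_j^k-G_j^k\|_\infty\le T_j\,\mathbf 1\{\text{some }w_{ji}\text{ has level}>k\}+C/M .$$
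By (1), the total contribution of these neurons is within $\eta+C/M$, in expected supremum norm, of
$$S(h)=\frac1\Lambda\sum_kc_k\sum_{j\text{ of type }(k,k)}G_j^k(h).$$
Since $\mathbb E(T_j-z)_+=e^{-z}$ for $z\ge0$, we have $\mathbb ES=\sum_kc_kP_{\nu_k,p_k}$. Moreover $\operatorname{Var}S(h)\le2\sum_kc_k^2/\Lambda$, and the expected Lipschitz constant of $S$ is at most $C$. Using a finite net of the cube, we obtain $\mathbb E\|S-\mathbb ES\|_\infty\le\eta$ for large $\Lambda$, uniformly in $\theta$, $M$ and $n$.

Fix such a $\Lambda$. Then choose $\theta$ with $r^2\Lambda\theta\le\varepsilon/2$, and finally choose $M$ large. Outside an event of probability $\varepsilon/2$, the error is bounded by a variable of mean at most $4\eta=\varepsilon^2/2$. Markov's inequality finishes the proof. ∎

A symmetric function of the first hidden layer can tell its neurons apart if their biases act as labels. The labels also supply a random seed.

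**Proposition 3.7.** *Let $W$ be an $m\times d$ matrix with i.i.d. entries, and let $\Phi$ be an independent random element of $C(\mathbb R^m)$. Let $L\ge2$ and $\varepsilon>0$. Whenever $\min_\ell d_\ell$ is sufficiently large, there are an i.i.d. network with widths $d_1,\dots,d_L$ and a coupling such that*
$$\mathbb P\Big(\sup_{x\in Q}|\mathbf{NN}(x)-\Phi(Wx)|>\varepsilon\Big)\le\varepsilon .$$

*Proof.* It suffices to achieve a fixed multiple of $\varepsilon<1$. After truncating and rescaling, we may assume that $Wx\in[-1,1]^m$ for all $x\in Q$. Since $C([-1,1]^m)$ is separable, we may also assume that $\Phi$ is uniform on a finite list $\Phi_0,\dots,\Phi_{A-1}$, with repetitions allowed.

*The first layer.* Its weights have the law of $W_{11}$. Let $\lambda$ and $B$ be integers, and let $d_1\ge2\lambda$. With probability $\lambda/d_1$ a neuron is *active*: its bias is $4t$, where the *label* $t$ is uniform on $\{1,\dots,AB\}$. Otherwise its bias is $-1$. On $Q$, an active neuron takes values in $[4t-1,4t+1]$, and the other neurons vanish.

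Let $G$ be the event that the number of active neurons lies in $[m,2\lambda]$ and that their labels are distinct. Choose $\lambda$ large using Chebyshev's inequality, and then $B$ large. This gives $\mathbb P(G)\ge1-\varepsilon$ for all $d_1\ge2\lambda$.

*The symmetric function.* Let $H\subset[0,4AB+1]^{2\lambda}$ consist of the vectors that have at least $m$ nonzero entries, all lying in distinct intervals $[4t-1,4t+1]$ with $1\le t\le AB$. For $h\in H$, let $h_{(1)}<h_{(2)}<\cdots$ be the nonzero entries and $t_1<t_2<\cdots$ their labels. Put $u=\sum_it_i\bmod A$ and
$$\Psi(h)=\Phi_u\big(h_{(1)}-4t_1,\dots,h_{(m)}-4t_m\big).$$
The labels are locally constant on the compact set $H$, so $\Psi$ is continuous and symmetric. Extend it to the whole cube by Tietze's theorem and symmetrization.

On $G$, retain $2\lambda$ neurons that include all the active ones. Then
$$\Psi(h^{(1)}(x))=\Phi_u(W'x)\qquad(x\in Q),$$
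where $W'$ consists of the weight rows of the $m$ neurons with the smallest labels. These rows are selected by the biases alone. Also, $u$ is uniform given that some neuron is active. Hence $(u,W')$ can be defined off $G$ so that $u$ is uniform and $W'$ is an independent copy of $W$.

*The case $L=2$.* Give the remaining parameters the laws of Proposition 3.6, rescaled to our cube. They are independent of the first layer, and the discarded neurons vanish on $Q$. So that proposition applies conditionally on the first layer, and proves the claim.

*The case $L\ge3$.* Put $\beta=\|\Psi\|_\infty+1$ and let $\lambda'$ be large. Apply Proposition 3.6 with $\varepsilon/\lambda'$, and use its law of output weights for the weights of the third layer. Each bias of this layer equals $\beta$ with probability $\lambda'/d_3$. Otherwise it is a constant so negative that, with probability $1-\varepsilon$, all neurons with that bias vanish on $Q$.

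By a union bound, on $G$ and outside an event of probability $\varepsilon$, every neuron with bias $\beta$ is uniformly within $\varepsilon$ of $\Psi(h^{(1)})+\beta$. The number of these neurons divided by $\lambda'$ has mean $1$ and variance at most $1/\lambda'$. It remains to set the entries of $W^{(3)}$ equal to $1/\lambda'$, and those of $W^{(\ell)}$ equal to $1/d_\ell$ for $\ell>3$. The later hidden biases are $0$, and the output bias is $-\beta$. ∎

### 3.3. Recovering the input from a random projection

**Lemma 3.8.** *Let $W$ be an $m\times d$ matrix with i.i.d. bounded entries whose cumulants $\kappa_1,\dots,\kappa_d$ are nonzero. There are continuous maps $\hat x_m:\mathbb R^m\to\mathbb R^d$ such that $\sup_{x\in Q}\|\hat x_m(Wx)-x^\uparrow\|_1\to0$ in probability as $m\to\infty$.*

*Proof.* The $k$-th cumulant of $(Wx)_1$ is $\kappa_k\sum_ix_i^k$. Thus the vector $\mu(x)$ of its first $d$ moments determines the first $d$ power sums of $x$, and hence $x^\uparrow$. By compactness and Tietze's theorem, there is a continuous $G:\mathbb R^d\to\mathbb R^d$ with $G(\mu(x))=x^\uparrow$ on $Q$. Put
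$$\hat x_m(y)=G\Big(\big(\tfrac1m\textstyle\sum_jy_j^k\big)_{k\le d}\Big).$$
For $y=Wx$, these empirical moments are polynomials in $x$ whose coefficients converge by the law of large numbers. ∎

For small $p$, the Bernoulli law with parameter $p$ satisfies the hypothesis, because each of its cumulants is $p+O(p^2)$.

Now let $\omega_1,\dots,\omega_N\in\mathbb R$ be algebraically independent over $\mathbb Q$, and let the entries of $W$ be uniform on these numbers. Write the first row of $W$ as $(\omega_{I_1},\dots,\omega_{I_d})$, and put
$$v(x,I)=\sum_{i=1}^dx_ie_{I_i}\in\mathbb S_N,\qquad\text{so that}\qquad (Wx)_1=\omega\cdot v(x,I).$$

**Lemma 3.9.** *For all large $N$ and every $\delta>0$, there are an integer $m$, a finite set $\Gamma\subset\mathbb S_N$, and a random continuous map $\zeta:\mathbb R^m\to\mathbb R^\Gamma$ independent of $W$, with the following property. For each $x\in Q$, with probability at least $1-2d^2/N$, the vector $\zeta(Wx)$ is the indicator $\mathbf 1_g$ of a point $g\in\Gamma$ with $\|g-v(x,I)\|_1<\delta$.*

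*Proof.* Each cumulant of $W_{11}$ is a polynomial in $\omega$ with rational coefficients. At $(1,0,\dots,0)$ it equals the corresponding cumulant of the Bernoulli law with parameter $1/N$. For large $N$ the first $d$ of these polynomials are therefore nonzero, and they do not vanish at $\omega$. So Lemma 3.8 applies.

*Local decoding.* Fix $z=z^\uparrow\in Q$. The field $F=\mathbb Q(z_1,\dots,z_d)$ has transcendence degree at most $d$. Hence $F(\omega)$ has transcendence degree at least $N-d$ over $F$. So there is a set $B_z$ of at least $N-d$ indices such that $(\omega_k)_{k\in B_z}$ is algebraically, and thus linearly, independent over $F$.

It follows that $g\mapsto\omega\cdot g$ is injective on the finite set $\Gamma_z=\{v(z,I):I\in B_z^d\}$. Choose a continuous map $D_z:\mathbb R\to\mathbb R^{\Gamma_z}$ that equals $\mathbf 1_g$ near $\omega\cdot g$, for each $g\in\Gamma_z$. There is $r_z\in(0,\delta/4)$ such that
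$$D_z\big(\omega\cdot v(x,I)\big)=\mathbf 1_{v(z,I)}\qquad\text{whenever }\|x-z\|_1<4r_z\text{ and }I\in B_z^d. \tag{2}$$
In that case $\|v(z,I)-v(x,I)\|_1<\delta$.

*Choosing the decoder.* Cover the increasing vectors of $Q$ by finitely many open balls, with centers $z_1,\dots,z_A$ and radii $r_\alpha=r_{z_\alpha}$. Let $\Gamma=\bigcup_\alpha\Gamma_{z_\alpha}$. Let $V$ be uniform on $[2,3]$ and independent of $W$, and let $\tau>0$. With $\hat x=\hat x_{m-1}(y_2,\dots,y_m)$, define
$$\psi_\alpha=\min\Big\{1,\ \tau^{-1}\big(V-\|\hat x-z_\alpha\|_1/r_\alpha\big)_+\Big\},\qquad \zeta(y)=\sum_\alpha\psi_\alpha\prod_{\alpha'<\alpha}(1-\psi_{\alpha'})\,D_{z_\alpha}(y_1).$$

Fix $x\in Q$ and put $y=Wx$. By permuting the columns of $W$, we may assume that $x=x^\uparrow$. Each $\psi_\alpha$ lies in $(0,1)$ with probability at most $\tau$. Take $m$ large and $\tau$ small, independently of $x$. Then, with probability at least $1-d^2/N$, we have $\|\hat x-x\|_1<\min_\alpha r_\alpha$ and all $\psi_\alpha\in\{0,1\}$.

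On this event some $\psi_\alpha$ equals $1$. The first such $\alpha$ satisfies $\zeta(y)=D_{z_\alpha}(y_1)$ and $\|x-z_\alpha\|_1<4r_\alpha$. Both the event and this index are independent of the first row of $W$. So $I\in B_{z_\alpha}^d$ with conditional probability at least $1-d^2/N$, and (2) applies. ∎

### 3.4. Convergence theorem for i.i.d. networks

**Theorem 3.10.** *Fix $L\ge2$ and any sequence of widths with $\min_{\ell\le L}d_\ell(n)\to\infty$. For a process $f$ on $\mathbb R^d$ that is continuous in probability, the following are equivalent.*

1. *$f$ is exchangeable.*
2. *There are i.i.d. ReLU networks with widths $d_1(n),\dots,d_L(n)$ whose finite-dimensional distributions converge to those of $f$.*
3. *There are i.i.d. networks, with some depths, widths and measurable activations, whose finite-dimensional distributions converge to those of $f$.*

*Proof.* Clearly (2) implies (3), and (3) implies (1) by Lemma 3.4.

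Assume (1), and fix $Q$ and $\varepsilon$. Take $N$ large, with $2d^2/N\le\varepsilon$. By Lemma 3.4 there is $\delta>0$ such that $\mathbb P(|\tilde f(v)-\tilde f(v')|>\varepsilon)\le\varepsilon$ whenever $v,v'\in\mathbb S_N$ and $\|v-v'\|_1<\delta$. Take $W$, $\Gamma$ and $\zeta$ from Lemma 3.9, independent of $\tilde f$, and put
$$\Phi(y)=\sum_{g\in\Gamma}\zeta_g(y)\,\tilde f(g).$$
This is a random continuous function independent of $W$. Conditioning on $(W,\zeta)$ gives
$$\mathbb P\big(|\Phi(Wx)-\tilde f(v(x,I))|>\varepsilon\big)\le2\varepsilon\qquad(x\in Q).$$
With probability at least $1-\varepsilon$ the indices $I_1,\dots,I_d$ are distinct. Given such indices, $x\mapsto\tilde f(v(x,I))$ has the law of $f$, by exchangeability.

Now apply Proposition 3.7. For all large $n$ we obtain a network with the prescribed widths whose law at any $k$ points of $Q$ is within Prokhorov distance $(3k+1)\varepsilon$ of that of $f$, for the maximum norm on $\mathbb R^k$. Letting $R\to\infty$ and $\varepsilon\to0$ slowly enough with $n$ proves (2). ∎

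**Remark 3.11.** Each network has finitely many parameters, so its laws may be altered on events of sufficiently small probability. In particular, they may be taken bounded, here and in Proposition 3.7.

For a bounded, continuous, positive likelihood depending on finitely many values, convergence of priors implies convergence of posteriors; see [H+20]. Thus wide i.i.d. networks can reproduce Bayesian inference under any exchangeable prior that is continuous in probability.

### 3.5. Optimality of the depth

**Proposition 3.12.** *Let $U$ be uniform on $\{-1,1\}$. The exchangeable process $f(x)=U\sum_ix_i^2$ is not a limit of i.i.d. ReLU networks with one hidden layer, whatever their widths.*

*Proof.* Along a subsequence, the width either tends to infinity or equals a constant $k$.

In the first case, $\mathbf{NN}(e_1)-\mathbf{NN}(0)$ is a sum of $d_1$ i.i.d. terms. Its limit is infinitely divisible, and $U$ is not.

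In the second case, $t\mapsto\mathbf{NN}(te_1)$ has at most $k$ breakpoints. So one of its $k+1$ second differences on $\{3j,3j+1,3j+2\}$, $0\le j\le k$, vanishes. This is a closed condition, and $f$ violates it. ∎

## 4. Gaussian mixtures and uniform convergence

### 4.1. The Gaussian mixtures given by a wide last hidden layer

Consider the regime of [AST22]. Fix $d_1,\dots,d_{L-1}$ and bounded laws for the hidden layers. Take centered output weights of variance $1$ divided by $\sqrt{d_L}$, and no output bias. As $d_L\to\infty$, the central limit theorem, applied conditionally on the inner layers, gives a mixture of centered Gaussian processes with random kernel
$$K(x,x')=\mathbb E\big[h_1^{(L)}(x)\,h_1^{(L)}(x')\ \big|\ \text{layers }1,\dots,L-1\big].$$
We call these *network kernels*. Convergence in law of the kernels implies that of the mixtures.

A matrix is *completely positive* if it is a finite sum of matrices $uu^\top$ with $u\ge0$ entrywise. Such matrices form a closed convex cone. We call a vector *generic* if its entries are positive and linearly independent over $\mathbb Q$.

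**Lemma 4.1.** *Let $s\in\mathbb R^J$ be generic, and let $A$ be a completely positive $J\times J$ matrix. There are network kernels $K_n$ with scalar input such that $(K_n(s_a,s_b))_{a,b}\to A$ in probability.*

The proof is in subsection 5.2.

**Theorem 4.2.** *Let $K$ be a random kernel on $\mathbb R^d$ that is continuous in probability. Then $K$ is a limit of ReLU network kernels, in finite-dimensional distributions, if and only if it extends in law to a permutation-invariant random kernel $\tilde K$ on $\mathbb S$ whose matrix on each finite set is almost surely completely positive.*

*Proof.* Network kernels have such extensions, because neurons are nonnegative. The diagonal entries control the others, so the tightness argument of Lemma 3.4(1) applies. Complete positivity passes to the limit because the cone is closed.

Conversely, let $\tilde K$ be given. If $v_n\to v$ in $\mathbb S_N$, the argument of Lemma 3.4(2) gives
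$$\tilde K(v_n,v_n)-2\tilde K(v_n,v)+\tilde K(v,v)\to0$$
in probability. By the Cauchy–Schwarz inequality and compactness, $\tilde K$ is uniformly continuous in probability on $\mathbb S_N^2$.

Fix $Q$ and $\varepsilon$, and choose $N,\delta,W,\Gamma,\zeta$ as in Theorem 3.10, now for $\tilde K$. With probability $1-\varepsilon$, the matrix of $\tilde K$ on $\Gamma$ is within $\varepsilon$ of $A_\rho$, where $A_1,\dots,A_q$ are fixed completely positive matrices and the index $\rho$ is a function of $\tilde K$. The block-diagonal matrix $A=\bigoplus_iA_i$ is completely positive. Choose a generic vector $(s_{i,g})_{i\le q,\,g\in\Gamma}$. Lemma 4.1 gives a network whose kernel $K'$ at these inputs is within $\varepsilon$ of $A$ with probability $1-\varepsilon$. Its parameters are bounded, so $K'$ has deterministic local Lipschitz constants.

Put $\Phi(y)=\sum_g\zeta_g(y)s_{\rho,g}$. By Proposition 3.7, a network with two hidden layers and bounded laws approximates $\Phi(Wx)$ as accurately as we wish. Use its output as the pre-activation of a third hidden layer of width one, and follow it by the network of $K'$.

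For $x,x'\in Q$, outside an event of probability $O(\varepsilon)$, the resulting kernel is within $O(\varepsilon)$ of $\tilde K(g,g')$. Here $g$ and $g'$ are the points decoded from $Wx$ and $Wx'$. Hence it is within $O(\varepsilon)$ of $\tilde K(v(x,I),v(x',I))$, in the same sense. We conclude as in Theorem 3.10. ∎

For example, $\exp(-\sum_i\theta_i(x_i-x_i')^2)$ is such a limit for every exchangeable sequence of positive random variables $\theta_i$. For $d=1$, complete positivity is the only constraint. The depth in this theorem is allowed to grow.

### 4.2. Locally uniform convergence

Give $C(\mathbb R^d)$ the topology of locally uniform convergence. Let $\mathcal C$ be the weak closure of the laws of all i.i.d. networks, with arbitrary depths, widths and continuous activations.

**Theorem 4.3.**

1. *Every law in $\mathcal C$ is a limit of i.i.d. ReLU networks with any prescribed depth $L\ge2$ and any prescribed widths tending to infinity.*
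2. *$\mathcal C$ contains every law concentrated on symmetric functions. In particular, it contains every law when $d=1$.*
3. *Let $d\ge2$, and let $U_1,\dots,U_d$ be independent copies of $U$. The law of $\sum_iU_ix_i^2$ lies in $\mathcal C$ if and only if $U$ is infinitely divisible.*

*Proof.* Every i.i.d. network has the form $\Phi(Wx)$ with $W=W^{(0)}$ and $\Phi$ independent of $W$. So Proposition 3.7 and a diagonal argument give (1). They also show that $\mathcal C$ is the closure of the laws of all processes $\Phi(Wx)$ as in that proposition. For (2), given a random symmetric function $f$, take $\Phi=f\circ\hat x_m$ and use Lemma 3.8.

For the "if" part of (3), let $W$ have Bernoulli entries with parameter $\lambda/m$, and let $\Phi(y)=\sum_j\xi_jy_j^2$ with i.i.d. $\xi_j$. As $m\to\infty$, with probability tending to one no row of $W$ contains two ones. The limit is then $\sum_iU_ix_i^2$ with independent compound Poisson coefficients. Compound Poisson laws are dense among the infinitely divisible laws.

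For the converse, restrict to the first two coordinates. Suppose that $\Phi_n(x_1C+x_2C')$ converges in law to $U_1x_1^2+U_2x_2^2$, where $C,C'$ are the first two columns of $W$. We drop the index $n$, and write $X\approx Y$ if $X-Y\to0$ in probability. By the continuous mapping theorem,
$$E(C,C'):=\sup_{x\in[-1,1]^2}\big|\Phi(x_1C+x_2C')-\Phi(C)x_1^2-\Phi(C')x_2^2\big|\approx0. \tag{3}$$
For bounded continuous $g$, the variable $\mathbb E[g(\Phi(C))\mid\Phi]$ has mean tending to $\mathbb Eg(U)$ and second moment tending to $(\mathbb Eg(U))^2$. So the conditional law of $\Phi(C)$ tends in probability to the law of $U$. By fixing suitable realizations, we may assume that $\Phi$ is deterministic, that (3) holds, and that $\Phi(C)\to U$ in law.

*Step 1: $\Phi$ is almost additive.* Let $A$ be a set of rows. Let $a,a'$ be copies of $C_A$ and let $b,b'$ be copies of $C_{A^c}$, all independent. The pairs $((a,b),(a',b'))$ and $((a',b),(a,b'))$ have the same law and the same sum. Applying (3) at $x=(1,1)$ to both gives, uniformly in $A$,
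$$\Delta_A:=\Phi(a',b)-\Phi(a,b)\approx\Phi(a',b')-\Phi(a,b'). \tag{4}$$
Comparing with a fresh copy of $C_{A^c}$ shows that (4) remains true when $b$ and $b'$ depend on each other, provided each is independent of $(a,a')$.

*Step 2: single rows are negligible.* Resample row $j$ of the matrix $(C,C')$. This changes $\Phi(C)$ and $\Phi(C')$ by independent copies $\Delta,\Delta'$ of $\Delta_{\{j\}}$. The old and new matrices differ in one row only, so they agree on some $x$ with $x_1^2+x_2^2=1$. If $E,E'$ are their errors in (3), then
$$\min(\Delta,\Delta')\le\Delta x_1^2+\Delta'x_2^2\le E+E' .$$
Hence $\mathbb P(\Delta>t)^2\le2\,\mathbb P(E>t/2)\to0$ for each $t>0$, uniformly in $j$. Put $q(A)=\mathbb E\min(1,|\Delta_A|)$. Since $\Delta$ is symmetric, $\max_jq(\{j\})\to0$.

*Step 3: partitions of the rows decompose $U$.* Fix $k$, and take any partitions $A_1,\dots,A_k$ of the rows, depending on $n$. Let $C''$ be a further independent copy of $C$, and put $u_i(C)=\Phi(C_{A_i},C''_{A_i^c})$. Replace the blocks of $C''$ by those of $C$, one at a time, and use (4). This gives
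$$\Phi(C)\approx\sum_{i=1}^ku_i(C)-(k-1)\Phi(C''),\qquad \Phi(C'_{A_i},C_{A_i^c})-\Phi(C)\approx u_i(C')-u_i(C).$$
By Fubini's theorem we can fix values of $C''$ for which both relations hold. The $u_i(C)$ are then independent.

An independent summand is at least as concentrated as the sum, so the $u_i(C)$ are tight after subtracting their medians. Along a subsequence we obtain independent variables $X_i$ such that $U$ has the law of $X_1+\dots+X_k$ and
$$q(A_i)\to\mathbb E\min(1,|X_i-X_i'|),$$
where $X_i'$ is an independent copy of $X_i$.

*Step 4: the summands can be made small.* Fix $\varepsilon>0$. The triangle inequality gives $q(A\cup\{j\})\le q(A)+q(\{j\})$. By Step 2, for large $n$ we can therefore cut the rows greedily into blocks with $q\le2\varepsilon$, all but the last of which have $q\ge\varepsilon$.

The number of blocks stays bounded. To see this, choose $t_0>0$ such that the characteristic function of $U$ satisfies $|\varphi_U|^2\ge1/e$ on $[0,t_0]$. In any decomposition from Step 3,
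$$\sum_i\big(1-|\varphi_{X_i}(t)|^2\big)\le-\log|\varphi_U(t)|^2\le1\qquad(0\le t\le t_0).$$
Also $\int_0^{t_0}(1-\cos ty)\,dt\ge c\min(1,y^2)$ for some $c>0$. So at most $t_0/(c\varepsilon^2)$ summands satisfy $\mathbb E\min(1,|X_i-X_i'|)\ge\varepsilon$. If the number of blocks were unbounded, we could apply Step 3 to the first $k-1$ blocks and the union of the rest. For large $k$ this contradicts the bound.

Now apply Step 3 to all the blocks, along a subsequence where their number is constant. It writes $U$ as a sum of independent variables, each satisfying $\mathbb E\min(1,|X_i-c_i|)\le2\varepsilon$ for some constant $c_i$. Since $\varepsilon$ is arbitrary, Khintchine's theorem shows that $U$ is infinitely divisible. ∎

**Remark 4.4.** For independent random signs $U_1,U_2$, the process $U_1x_1^2+U_2x_2^2$ is thus a limit of i.i.d. networks in finite-dimensional distributions. No choice of depths, widths, laws or continuous activations makes the convergence locally uniform. We leave open an intrinsic description of $\mathcal C$ for $d\ge2$.

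## 5. Supplemental Material

### 5.1. Other activation functions

**Proposition 5.1.** *Let $\sigma$ be continuous.*

1. *If $\sigma(z)-z_+=o(|z|)$ as $|z|\to\infty$, then Theorems 3.10 and 4.3(1) hold with $\sigma$ in place of ReLU. This covers softplus, ELU, GELU and SiLU.*
2. *If $\sigma$ has distinct finite limits at $\pm\infty$ and is strictly monotone on some interval, then they hold with $L=2$ and suitably chosen widths. This covers $\tanh$ and the logistic function.*

*Proof.* (1) Take the parameters of an i.i.d. ReLU network. Multiply $W^{(0)}$ and all hidden biases by $M$, divide $W^{(L)}$ by $M$, and use the activation $\sigma$. This i.i.d. network equals the original one with activation $\sigma(Mz)/M$, which tends to $z_+$ locally uniformly as $M\to\infty$.

(2) We first prove Proposition 3.6 for $\sigma$, with constant output weights and a constant output bias. An affine change of $\sigma$ is then harmless, so assume that its limits at $-\infty$ and $+\infty$ are $0$ and $1$.

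Keep the notation of that proof. Put $\epsilon_k=\operatorname{sgn}c_k$ and $c=\sum_k|c_k|$, which we may assume positive. Let $w_j=-\sum_k\epsilon_kM^k\xi_j^k$, and let $b_j=\epsilon_kM^kT_j$ with probability $|c_k|/c$. The output weights are $c/n$, and the output bias is $-\sum_{c_k<0}|c_k|$.

If $b_j$ has level $k$ and no $w_{ji}$ has a higher level, the pre-activation is
$$\epsilon_kM^k\big(T_j-\xi_j^k\cdot h+O(1/M)\big).$$
The function $\sigma$ and the density of $T_j$ are bounded. So, as $M\to\infty$, the mean of the neuron over $T_j$ tends uniformly to $e^{-\xi_j^k\cdot h}$ if $\epsilon_k=1$, and to $1-e^{-\xi_j^k\cdot h}$ if $\epsilon_k=-1$. By (1),
$$\|\mathbb E\,\mathbf{NN}-\Psi\|_\infty\le(2+\|\sigma\|_\infty)\eta+o(1).$$
Take $\eta$ small and $M$ large, and apply the law of large numbers in $C([0,1]^m)$.

In Proposition 3.7, fix any $d_1\ge m$ and make all neurons active. Rescale the first-layer parameters and shift the biases, so that the pre-activations lie in an interval where $\sigma$ is injective and has constant sign. The labels and the rows of $W'x$ can still be read continuously from the neurons. A negative sign is absorbed in the next weights. The rest of the proof is unchanged. ∎

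### 5.2. Proof of Lemma 4.1

We regard a neuron as the vector of its values at $s_1,\dots,s_J$, and apply scalar operations entrywise. Write $\mathbb E'$ for expectation conditional on the preceding layers.

Call a pair $(v,B)$ *attainable* if there is a sequence of i.i.d. networks with bounded laws in which a neuron $h$ of the last hidden layer satisfies
$$\mathbb E'\|h-v\|_1\to0,\qquad\mathbb E'hh^\top\to B$$
in probability. The attainable pairs form a closed set. The idea is that typical neurons carry $v$, while rare large neurons store the rest of $B$.

**Claim.** *Let $(v,B)$ be attainable, let $t>0$ and $c,\beta\in\mathbb R$, and suppose that $u=c|v-t|+\beta\ge0$. Then $(u,B+uu^\top)$ is attainable.*

We let $\lambda\to0$, with all error terms understood in probability. By the law of large numbers, there is a network whose last layer $h_1,\dots,h_n$ satisfies
$$\frac1n\sum_i\|h_i-v\|_1=o(1),\qquad\frac1n\sum_ih_ih_i^\top=B+o(1).$$

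Add a layer with bias $t$ and weights $y_i+z_i$, where $y_i$ and $z_i$ are independent. The variable $y_i$ equals $1$ with probability $\lambda/n$ and $-1$ with probability $2\lambda/n$. The variable $z_i$ equals $\lambda^{-3}$ with probability $\lambda^5/n$. Otherwise they are zero.

A new neuron is $g=(t+Y+Z)_+$, where $Y=\sum_iy_ih_i$ and $Z=\sum_iz_ih_i\ge0$. Direct computation gives
$$\mathbb E'Z=O(\lambda^2),\qquad\lambda\,\mathbb E'ZZ^\top=B+o(1),\qquad\mathbb E'\|t+Y\|_1^2=O(1).$$
We have $|g-Z|\le|t+Y|$ and $|g-(t+Y)_+|\le Z$. Rows with two or more nonzero $y_i$ contribute $O(\lambda^2)$ to $\mathbb E'[(t+Y)_+-t]$. For rows with exactly one, we use the identity
$$h+2\big((t-h)_+-t\big)=|h-t|-t .$$
Together these give
$$\lambda\,\mathbb E'gg^\top=B+o(1),\qquad\mathbb E'g=t+\lambda\big(|v-t|-t\big)+o(\lambda).$$
Take the width $n'$ of this layer so large that its empirical averages satisfy the same estimates.

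Add a second layer with bias $\beta+ct-ct/\lambda$ and weights $c/(\lambda n')+z_j'$, where $z_j'$ is Bernoulli with parameter $\lambda/n'$. With $Z'=\sum_jz_j'g_j\ge0$, its neurons are
$$(u+o(1)+Z')_+=u+Z'+o(1).$$
Since $\mathbb E'Z'=o(1)$ and $\mathbb E'Z'Z'^\top=B+o(1)$, the claim follows.

Now suppose that $(v,B)$ is attainable with $v$ generic, and let $u\in[0,M]^J$ be arbitrary, with $M>0$. The tent map $\Theta(y)=1-|2y-1|$ has iterates $\Theta^k(y)=\operatorname{dist}(2^ky,2\mathbb Z)$ on $[0,1]$. By Kronecker's theorem, the ray $\{av:a>0\}$ is dense modulo $2$. So we can choose $a$, and then $k\ge1$ with $y=2^{-k}av\in[0,1]^J$, such that $M\Theta^k(y)$ is arbitrarily close to $u$. For any $\eta>0$, each step of
$$v\ \mapsto\ \eta\Theta(y)\ \mapsto\ \cdots\ \mapsto\ \eta\Theta^{k-1}(y)\ \mapsto\ M\Theta^k(y)$$
has the form required by the claim. The intermediate vectors add only $O(k\eta^2)$ to the matrix. Letting $\eta\to0$ and using closedness, we see that $(u,B+uu^\top)$ is attainable.

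Finally, a layer with constant weight $\eta$ and zero bias attains $(\eta s,\eta^2ss^\top)$, and $\eta s$ is generic. Generic vectors are dense in $[0,\infty)^J$, so $A$ can be approximated by a sum $\sum_iu_iu_i^\top$ with all $u_i$ generic. Adding these terms one after another, and taking $\eta$ small, proves the lemma. ∎
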